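# On Principled Entropy Exploration with Finite Groups of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Conservative Policy Optimization (ECPO) samples a group of trajectories, weights them by a softmax of reward minus log-probability, and refits the policy by maximum likelihood. Its known guarantees describe infinitely large groups. We determine exactly when it converges with finite ones. Let the group have size $k$ with probability $\nu_k$. At any temperatures, ECPO converges in every finite stochastic environment and on every convex policy class **if and only if $\sum_k k\nu_k u^{k-1}$ is log-convex on $(0,1]$**. Every fixed size $K\ge2$ fails, even in a multi-armed bandit. Poisson and geometric sizes succeed. So does a fixed size when the softmax weights are mixed with uniform weights and their share is at most $(K-2)/(2K-2)$. Under the condition, the last iterate converges to a minimizer of a convex objective. The average policy converges at a $1/T$ rate that does not depend on the group size, the temperatures or the rewards.

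## 1 Introduction

A simple way to optimize a policy is to imitate its own better samples. Mei *et al.* [2019] developed this idea into ECPO, whose weights also favor trajectories that the current policy finds unlikely. They proved a regret bound on convex policy classes, and monotonic improvement of a surrogate objective SR under any parametrization. At extreme temperatures, the same update gives best-of-$K$ fine-tuning [Dong *et al.*, 2023], retraining on curated data [Ferbach *et al.*, 2024], and adaptive importance sampling [Douc *et al.*, 2007].

Both guarantees concern a target distribution that the algorithm never forms. The implemented method normalizes its weights within a finite group, of size ten in the reported algorithmic tasks. Although Lemma 1 of Mei *et al.* [2019] calls the resulting gradient unbiased, self-normalization introduces a bias that averaging over groups does not remove. Their analysis therefore leaves open what the implemented method optimizes, and whether it converges.

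In this paper, we answer both questions for convex classes, with no realizability assumption and with stochastic transitions. We first show that the expected weight of a trajectory is a convex function of the sampling policy. This holds even though the entropy term makes the weights themselves depend on that policy. It yields a convex objective that every limit of the algorithm minimizes. We then show that, with any fixed group size, the algorithm can fail to have a limit.

Our main result identifies the exact condition for convergence: log-convexity of one scalar function determined by the group size. The condition can be met by a one-line change to the algorithm, and requires no step size in the outer loop. Finally, we treat the non-convex class of one-layer softmax policies when it contains the optimum.

### 1.1 Notation and Problem Setting

An episode has a context $c$, drawn with probability $d_c>0$, which the agent may observe fully, partly or not at all. Examples are a prompt, an environment instance and the identity of a rater. Let $X_c$ be the finite set of possible trajectories in context $c$, and let $X$ be their finite disjoint union. A trajectory $x$ has reward $r(x)$, transition probability $f(x)>0$ and action probability $\pi(x)$.

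We identify a policy with its law $p_x=d_cf(x)\pi(x)$, which lies in
$$\mathcal P=\Big\{p\ge0:\ \sum_{x\in X_c}p_x=d_c\text{ for all }c\Big\}.$$
A *convex class* is a compact convex set $\Pi$ of such laws. Examples include all history-dependent policies in an MDP or POMDP, all mixtures of given base policies, and the closed convex subsets of the simplex in Theorem 1 of Mei *et al.* [2019]. The initial policy $p_0\in\Pi$ is always entrywise positive. Products, ratios and logarithms of vectors are entrywise.

The temperatures satisfy $\tau,\tau'\ge0$ and $\eta=\tau+\tau'>0$. Put $\beta=\tau'/\eta\in[0,1]$. The ECPO weight of $x$ is
$$w_x=\exp\Big\{\frac{r(x)-\tau'\log\pi(x)}{\eta}\Big\}=\kappa_x\,p_x^{-\beta},$$
where $\kappa_x>0$ does not depend on the policy.

The group size has a law $\nu$ on $\{1,2,\dots\}$ with finite second moment and $\nu_1<1$. Its *selection function* is
$$g(u)=\sum_{k\ge1}k\nu_ku^{k-1},\qquad 0\le u\le1 .$$
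This function is convex and strictly increasing, and $g(1)>1$ is the mean group size. We call $g$ log-convex if $\log g$ is convex on $(0,1]$.

## 2 Sampled Lift-and-Project

Draw a context, a size $k\sim\nu$, and independent trajectories $x_1,\dots,x_k$ from the current policy in that context. Put mass $w_{x_i}/\sum_jw_{x_j}$ on $x_i$, and let $q_t$ be the expectation of this random measure under $p_t$. The inner loop of Algorithm 1 of Mei *et al.* [2019] is stochastic gradient ascent on $\langle q_t,\log p\rangle$. Solving the inner problem exactly gives
$$\textbf{(Lift)}\quad q_t=p_t\,G(p_t),\qquad\qquad\textbf{(Project)}\quad p_{t+1}\in\arg\max_{p\in\Pi}\ \langle q_t,\log p\rangle,\tag{1}$$
with $G$ as in the next lemma. From now on, ECPO means Eq. (1).

**Lemma 1.** *For $x\in X_c$,*
$$G_x(p)=\int_0^\infty e^{-\lambda}g\big(\ell_x(\lambda,p)\big)\,d\lambda,\qquad \ell_x(\lambda,p)=\sum_{y\in X_c}\frac{p_y}{d_c}\exp\Big\{-\lambda\frac{\kappa_y}{\kappa_x}\Big(\frac{p_x}{p_y}\Big)^{\beta}\Big\}.\tag{2}$$
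*Omit terms with $p_y=0$ and set $0^0=1$. Then $G$ is positive and continuous on $\mathcal P$, and $\sum_{x\in X_c}p_xG_x(p)=d_c$. The functions $\ell_x(\lambda,\cdot)$ and $G_x$ are convex. If $g$ is log-convex, then so is each $G_x$.*

Define the *exploitability* of a policy by
$$\mathcal E(p)=\max_{p'\in\Pi}\ \langle p',G(p)\rangle .$$

**Proposition 1.** *On a convex class, $\mathcal E$ is convex and has minimum value $1$. Call its minimizers* equilibria. *If the iterates of ECPO converge, their limit is an equilibrium.*

For a fixed size $K$, insert one trajectory from a competing policy among $K-1$ trajectories from $p$. Then $\mathcal E(p)/K$ is the largest expected normalized weight that the competitor can obtain. By Markov's inequality, its score $r-\tau'\log\pi$ exceeds all the others by $\eta\log K$ with probability at most $2\mathcal E(p)/K$. In this sense, a policy with small exploitability misses no valuable mode that the class can reach.

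If transitions are deterministic and $\Pi$ contains the policy $\pi^*\propto e^{r/\tau'}$, then that policy has $G\equiv1$ and is an equilibrium. In general, an equilibrium need not maximize expected reward.

Despite this convex objective, finite groups cause two failures. The first is that monotonic improvement under arbitrary parametrization is lost.

**Proposition 2.** *For every $\nu,\tau,\tau'$, there are an environment and a finite policy class in which every Project Step strictly increases the weighted likelihood. The iterates therefore revisit policies forever, and no objective increases strictly at each step.*

The second failure occurs even for unrestricted policies.

**Theorem 1.** *Suppose that $g$ is not log-convex, and fix any $\tau,\tau'$. There is an environment with one context and at most one decision per episode in which ECPO, over the class of all policies, fails to converge from Lebesgue-almost every initial policy.*

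*For a fixed group size $K\ge2$, the environment can be an $m$-armed bandit with finitely supported rewards, for any odd $m\ge3$ with $\tan^2(\pi/m)<3/(K-1)$.*

For $K=10$, seven arms suffice. No choice of entropy weight protects against all such bandits. The example also fits the deterministic setting of Mei *et al.* [2019]: regard each trajectory as an action with reward $r+\tau'\log f$, and keep the same convex set of laws.

The mechanism is as follows. The lift rotates rapidly oscillating perturbations of the reward distribution at a speed proportional to $g'/g$, and damps them at a rate proportional to $g''/g$. A finite step along a rotation increases squared length by the square of the speed. The damping compensates exactly when $gg''\ge(g')^2$.

## 3 ECPO with Log-Convex Selection

### 3.1 Learning Algorithms

There are two easy ways to make $g$ log-convex.

**Random group size.** A Poisson size conditioned to be positive has $g(u)\propto e^{\mu u}$. A geometric size has $g(u)\propto(1-au)^{-2}$. Both are log-convex. The condition is delicate: one plus a Poisson variable has $g(u)\propto(1+\mu u)e^{\mu u}$, which is not log-convex.

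**Smoothed weights.** Keep the size $K$ fixed and use the weights
$$\frac{1-s}{K}+s\,\frac{w_{x_i}}{\sum_jw_{x_j}},\qquad 0<s\le1.\tag{3}$$
The expected lift is that of the law $\nu_1=1-s$, $\nu_K=s$. Thus $g(u)=1-s+sKu^{K-1}$, and
$$gg''-(g')^2=sK(K-1)u^{K-3}\big[(K-2)(1-s)-sKu^{K-1}\big].$$
So $g$ is log-convex exactly when $s\le(K-2)/(2K-2)$. The choice $s=1/4$ works for all $K\ge3$. Smoothing replaces $\mathcal E$ by $1-s+s\mathcal E$, so it leaves the equilibria unchanged.

### 3.2 Analysis

Let $\bar p_T=\frac1T\sum_{t<T}p_t$, and define
$$D=\log\max_{p\in\Pi}\max_x\frac{p_x}{p_{0,x}}.$$
With horizon $H$, at most $A$ actions and a uniform initial policy, $D\le H\log A$. For mixtures of $M$ base policies with equal initial weights, $D\le\log M$.

**Theorem 2.** *Suppose that $g$ is log-convex. In every environment, on every convex class and for all $\tau,\tau'$, ECPO has the following properties.*

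1. **(Global Convergence)** *The iterates $p_t$ converge to an equilibrium. If $\tau'>0$, the equilibrium is unique.*
2. **(Monotonic Progress)** *For every equilibrium $p^\circ$, with $q^\circ=p^\circ G(p^\circ)$, the quantity*
$$\Psi(p_t)=\sum_{x:\,p^\circ_x>0}q^\circ_x\log\frac{p^\circ_x}{p_{t,x}}$$
*is nonnegative and nonincreasing in $t$.*
3. **(Rate)** *For all $T\ge1$, $\ \mathcal E(\bar p_T)\le e^{D/T}$.*

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Fix $\tau,\tau'$. ECPO converges in every environment, on every convex class and from every positive initial policy if and only if $g$ is log-convex. With the weights of Eq. (3), this holds if and only if $s\le(K-2)/(2K-2)$.*

The rate in Theorem 2 is multiplicative. With $s=1/4$ and $T\ge D$, no competitor obtains expected softmax weight above $8/K$ against $K-1$ draws from $\bar p_T$. The number of iterations needed does not grow with $K$.

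The theorem also controls expected reward at high temperature. Take $r\in[0,1]$, $\tau'=0$, $\tau\ge1$, $K\ge3$ and $s=1/4$. Expanding the softmax gives, uniformly in $K$,
$$G_x(p)=1+\frac{K-1}{4K\tau}\big(r(x)-\mathbb E_p[r\mid c]\big)+O(\tau^{-2}).$$
For $T\ge D>0$ and $\tau=\sqrt{T/D}$, the expected reward of $\bar p_T$ is therefore within $O(\sqrt{D/T})$ of the best in $\Pi$. This is the rate of Mei *et al.* [2019], now obtained with groups of three.

The rate bound is stable under inexact projection, whatever the parametrization.

**Proposition 3.** *Let $g$ be log-convex, let $p_0,\dots,p_T\in\mathcal P$ be any positive laws, and put $q_t=p_tG(p_t)$. For $p'\in\mathcal P$, define $\epsilon_t(p')=\log\langle p',q_t/p_{t+1}\rangle$. Then*
$$\log\langle p',G(\bar p_T)\rangle\le\frac1T\Big[\log\max_x\frac{p_{T,x}}{p_{0,x}}+\sum_{t<T}\epsilon_t(p')\Big].$$

Here $e^{\epsilon_t(p')}-1$ is the derivative of the weighted likelihood at $p_{t+1}$ in the direction $p'-p_{t+1}$. One consequence is a guarantee with finitely many groups.

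**Corollary 2.** *Let $g$ be log-convex, $\Pi$ convex, $n=|X|$ and $\epsilon,\alpha\in(0,1)$. Let $\hat q_t$ average the weighted samples of $N\ge n\log(nT/\alpha)/(2\epsilon^2)$ fresh groups, and let $p_{t+1}$ maximize $\sum_x(\hat q_{t,x}+\epsilon/n)\log p_x$ over $\Pi$. With probability at least $1-\alpha$,*
$$\mathcal E(\bar p_T)\le \frac{1+\epsilon}{1-\epsilon}\,e^{D/T}.$$

## 4 A Softmax Extension

Mei *et al.* [2019] observed that the Project Step is tractable for one-layer softmax policies, although this class is not convex. If the class contains the optimum and transitions are deterministic, no condition on $g$ is needed, and the entropy-regularized reward itself improves.

**Theorem 3.** *Let $f\equiv1$ and $\tau'>0$. Let $\Pi$ consist of the policies $\pi_\theta(x)\propto\exp(\theta^\top\phi_x)$, normalized within each context, and suppose that it contains $\pi^*\propto e^{r/\tau'}$. For every $\nu$, including every fixed $K\ge2$, and every $\tau\ge0$, the objective $\mathbb E_\pi[r-\tau'\log\pi]$ is nondecreasing along ECPO, and $\pi_t\to\pi^*$.*

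## 5 Related Work

With an exact lift, ECPO is a form of alternating minimization. The potential $\Psi$ is of the type used by Csiszár and Tusnády [1984] and Cover [1984]. The first-order condition for reverse KL projection is standard, and also underlies Lemma 3 of Mei *et al.* [2019]. Daudel *et al.* [2023] prove monotonicity of related exact updates. Douc *et al.* [2007] analyze importance-weighted mixture updates as the number of particles tends to infinity. Proposition 2 shows why improvement arguments of this kind do not extend to finite groups.

For $\tau'=0$ and an unrestricted model, Eq. (1) is the curation dynamics of Ferbach *et al.* [2024]. Zhao *et al.* [2025] prove finite-$K$ convergence when the law of the reward noise does not depend on the output, or when more than a $1-1/K$ fraction of the training data comes from a fixed reference. Theorem 2 allows arbitrary finitely supported noise and a constrained model, and uses no reference data.

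For $\tau'=0$ and fixed $K$, our equilibria are those of the multi-player alignment game of Cai and Zheng [2026]. They are closely related to stable lotteries, for which Charikar *et al.* [2025] combine convex functions of ranks with the minimax theorem. The equilibrium concept and the minimax argument in Proposition 1 come from this line of work. Cai and Zheng analyze gradient and no-regret self-play, and obtain last-iterate convergent dynamics from a two-player convex–concave formulation. We study full maximum likelihood refitting. Moreover, when $\tau'>0$, our weights depend on the policy and are no longer the payoffs of a fixed contest. The use of convexity in the opponents' strategies to pass to average play goes back at least to Even-Dar *et al.* [2009].

Cycling under pairwise comparisons is classical [Hofbauer and Sigmund, 1998], and has been studied for iterative alignment by Chen *et al.* [2026]. To our knowledge, convexity under entropy-adjusted weights, the log-convexity characterization and the rate in Theorem 2 are new.

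## 6 Conclusion and Future Work

The law of the group size decides whether ECPO converges on all convex classes. Entropy makes the limit unique, but cannot replace log-convex selection. Our last-iterate result is asymptotic, and an explicit rate for it remains open. It also remains open which misspecified non-convex classes admit a comparable guarantee.

## References

Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates are often enough to win a voter majority. In *STOC*, 2025.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

T. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*, 1984.

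I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, 1984.

K. Daudel, R. Douc, and F. Roueff. Monotonic alpha-divergence minimisation for variational inference. *JMLR*, 2023.

H. Dong *et al.* RAFT: Reward ranked finetuning for generative foundation model alignment. *TMLR*, 2023.

R. Douc, A. Guillin, J.-M. Marin, and C. Robert. Convergence of adaptive mixtures of importance sampling schemes. *Annals of Statistics*, 2007.

E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

J. Mei, C. Xiao, R. Huang, D. Schuurmans, and M. Müller. On principled entropy exploration in policy optimization. In *IJCAI*, 2019.

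M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

## A Proofs

### A.1 Proof of Lemma 1

Let $p$ be positive. By symmetry among the members of a group,
$$G_x(p)=\sum_kk\nu_k\,\mathbb E\,\frac{w_x}{w_x+w_{Y_2}+\dots+w_{Y_k}},\tag{4}$$
where the $Y_j$ are independent with law $p/d_c$ on $X_c$. Substituting $w/(w+S)=\int_0^\infty e^{-\lambda(1+S/w)}d\lambda$ and using independence gives Eq. (2).

Each summand of $\ell_x$ lies between $0$ and $p_y/d_c$, so it extends continuously to $\mathcal P$. Also $0<\ell_x\le1$. Hence $G$ is positive, and is continuous by dominated convergence. The normalization holds for positive $p$ because the weights in a group sum to one, and it extends by continuity.

For $a\ge0$ and $\beta\in[0,1]$, the function $v\mapsto\exp(-av^\beta)$ is convex on $[0,\infty)$, being the exponential of a convex function. Its perspective $p_y\exp\{-a(p_x/p_y)^\beta\}$ is jointly convex in $(p_x,p_y)$. Thus $\ell_x(\lambda,\cdot)$ is convex. Since $g$ is convex and increasing, $G_x$ is convex. If $g$ is log-convex, then so is $g(\ell_x(\lambda,\cdot))$, and Hölder's inequality shows that integration preserves log-convexity. □

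### A.2 Proofs of Propositions 1 and 3 and Corollary 2

We first isolate the contribution of the Project Step. Since $q_t$ is positive and $\Pi$ contains a positive law, every iterate of Eq. (1) is positive.

**Lemma 2.** *Let $p_t,p_{t+1}$ be positive, $p'\in\mathcal P$, and $\gamma$ a positive vector. Put $\Lambda=\langle p',\gamma\rangle$ and $\xi=p'\gamma/\Lambda$. Then*
$$\Big\langle\xi,\log\frac{p_{t+1}}{p_t}\Big\rangle\ge\Big\langle\xi,\log\frac{G(p_t)}{\gamma}\Big\rangle+\log\Lambda-\epsilon_t(p').$$
*For the exact projection onto a convex class, $\epsilon_t(p')\le0$ for all $p'\in\Pi$.*

*Proof.* Put $E=q_t/p_{t+1}$, so that $p_{t+1}/p_t=G(p_t)/E$. Jensen's inequality gives $\langle\xi,\log(E/\gamma)\rangle\le\epsilon_t(p')-\log\Lambda$, which proves the first claim. First-order optimality gives $\langle p'-p_{t+1},E\rangle\le0$. Since $\langle p_{t+1},E\rangle=1$, the second claim follows. □

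*Proof of Proposition 1.* Lemma 1 shows that $\mathcal E$ is continuous and convex, with $\mathcal E(p)\ge\langle p,G(p)\rangle=1$. By the minimax theorem,
$$\min_{p\in\Pi}\mathcal E(p)=\max_{p'\in\Pi}\min_{p\in\Pi}\langle p',G(p)\rangle\le\max_{p'\in\Pi}\langle p',G(p')\rangle=1.$$
Suppose that $p_t\to\hat p$. Apply Lemma 2 with $p'\in\Pi$ and $\gamma=G(\hat p)$. Summing over $t<T$ gives $D\ge T\log\Lambda+o(T)$. Hence $\langle p',G(\hat p)\rangle\le1$. □

*Proof of Proposition 3.* Sum Lemma 2 over $t<T$ with $\gamma=G(\bar p_T)$. The left side telescopes to at most $\log\max_xp_{T,x}/p_{0,x}$. Log-convexity gives $\sum_{t<T}\log(G_x(p_t)/\gamma_x)\ge0$ for each $x$. Rearranging proves the claim. □

*Proof of Corollary 2.* Given the past, the mass that one group puts on $x$ lies in $[0,1]$ and has mean $q_{t,x}$. The Chernoff bound gives
$$\Pr(\hat q_{t,x}<q_{t,x}-b)\le e^{-Nb^2/(2q_{t,x})}.$$
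For $b=\epsilon q_{t,x}+\epsilon/n$, this is at most $e^{-2N\epsilon^2/n}$. So, with probability at least $1-\alpha$, we have $\hat q_t+\epsilon/n\ge(1-\epsilon)q_t$ for all $t<T$. First-order optimality gives $\langle p',(\hat q_t+\epsilon/n)/p_{t+1}\rangle\le1+\epsilon$ for all $p'\in\Pi$. Thus $\epsilon_t(p')\le\log\frac{1+\epsilon}{1-\epsilon}$, and Proposition 3 applies. □

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $g$ be log-convex and $p,p^\circ\in\mathcal P$. Put $G^\circ=G(p^\circ)$ and $q^\circ=p^\circ G^\circ$. Then*
$$\Gamma(p):=\Big\langle q^\circ,\log\frac{G(p)}{G^\circ}\Big\rangle\ \ge\ 1-\langle p,G^\circ\rangle.$$
*Equality implies that $\ell_x(\cdot,p)=\ell_x(\cdot,p^\circ)$ whenever $p^\circ_x>0$.*

*Proof.* Write $\ell_x$ and $\ell_x^\circ$ for these two functions of $\lambda$. We claim that
$$\sum_xp^\circ_x\int_0^\infty e^{-\lambda}g'(\ell^\circ_x)(\ell_x-\ell_x^\circ)\,d\lambda\ \ge\ 1-\langle p,G^\circ\rangle.\tag{5}$$
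Both sides are continuous in $p^\circ$, so we may assume that $p^\circ$ is positive. Put $p^s=p^\circ+s(p-p^\circ)$ and differentiate $\langle p^s,G(p^s)\rangle=1$ at $s=0$:
$$\langle p,G^\circ\rangle-1+\sum_xp_x^\circ\int_0^\infty e^{-\lambda}g'(\ell_x^\circ)\,\partial_s\ell_x(\lambda,p^s)\big|_{s=0}\,d\lambda=0.$$
Differentiation under the integral is valid because $g'$ is bounded and, since $ze^{-z}\le1$, so is $\partial_s\ell_x$ near $s=0$. Convexity gives $\partial_s\ell_x|_{s=0}\le\ell_x-\ell_x^\circ$. As $g'\ge0$, Eq. (5) follows.

Now apply Jensen's inequality under the probability density $e^{-\lambda}g(\ell^\circ_x)/G_x^\circ$, followed by convexity of $\log g$:
$$G_x^\circ\log\frac{G_x(p)}{G_x^\circ}\ \ge\int_0^\infty e^{-\lambda}g(\ell_x^\circ)\log\frac{g(\ell_x)}{g(\ell^\circ_x)}\,d\lambda\ \ge\int_0^\infty e^{-\lambda}g'(\ell_x^\circ)(\ell_x-\ell_x^\circ)\,d\lambda .$$
Multiply by $p^\circ_x$, sum over $x$, and use Eq. (5). This proves the inequality.

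Equality in Jensen's inequality forces $g(\ell_x)/g(\ell^\circ_x)$ to be constant in $\lambda$. At $\lambda=0$ both arguments equal $1$, so the constant is $1$. Since $g$ is strictly increasing, $\ell_x=\ell_x^\circ$. □

*Proof of Theorem 2.* **(Rate)** Combine Proposition 3 with the last claim of Lemma 2.

**(Monotonic Progress)** Let $p^\circ$ be an equilibrium with support $S$. For positive $p\in\Pi$, put $a_x=p_x/p^\circ_x$ on $S$. Since $\sum_Sq^\circ_xa_x\le\langle p,G^\circ\rangle\le1$,
$$\Psi(p)\ge\sum_{x\in S}q^\circ_x(a_x-1-\log a_x)\ge0.\tag{6}$$
Apply Lemma 2 with $p'=p^\circ$ and $\gamma=G^\circ$, and then Lemma 3:
$$\Psi(p_t)-\Psi(p_{t+1})\ge\Gamma(p_t)\ge1-\langle p_t,G^\circ\rangle\ge0.$$

**(Global Convergence)** It follows that $\Gamma(p_t)\to0$. Every limit point $\hat p$ therefore attains equality in Lemma 3, so $\ell_x(\cdot,\hat p)=\ell_x(\cdot,p^\circ)$ for $x\in S$. Note that $S$ meets every $X_c$.

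Suppose that $\beta=0$. For $x,y$ in the same context, $\ell_y(\lambda,p)=\ell_x(\lambda\kappa_x/\kappa_y,p)$. Hence $G(\hat p)=G^\circ$, and $\hat p$ is an equilibrium.

Suppose that $\beta>0$. Then $\ell_x(\cdot,p)\equiv1$ exactly when $p_x=0$, so $\hat p$ is positive on $S$. For $p_x>0$,
$$-\partial_\lambda\ell_x(0,p)=\frac{p_x^\beta}{d_c\kappa_x}\sum_{y\in X_c:\,p_y>0}\kappa_yp_y^{1-\beta}.$$
Equating these derivatives for $\hat p$ and $p^\circ$ shows that $\hat p=b_cp^\circ$ on $S\cap X_c$, for a constant $b_c\le1$. Outside $S$ we have $G^\circ_y=g(1)>1$. Therefore
$$1\ge\langle\hat p,G^\circ\rangle=\sum_cd_c\big[b_c+(1-b_c)g(1)\big],$$
which forces every $b_c=1$. So $\hat p=p^\circ$. Since $p^\circ$ was an arbitrary equilibrium, it is unique.

In either case, we may now take $p^\circ=\hat p$. Then $\Psi(p_t)$ is nonincreasing and tends to $0$ along a subsequence, so it tends to $0$. Eq. (6) gives convergence on the support of $\hat p$. The total mass is one, so $p_t\to\hat p$. □

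### A.4 Proof of Theorem 1

We construct a limiting update with an unstable fixed point, and then approximate it by ECPO in a finite environment. In this proof, $\sigma$ denotes a distribution over $m$ actions, $\sigma^u$ is the uniform distribution, and $Z=\{z\in\mathbb R^m:\sum_az_a=0\}$.

**Step 1: the limiting update.** We have $(g')^2>gg''$ somewhere in $(0,1)$. A short closed interval $W=[u_0,u_1]$ around that point and a large odd $m$ therefore satisfy
$$\Big(\int_Wg'\Big)^2>C_m\int_Wg\int_Wg'',\qquad C_m=1+\tfrac13\tan^2\frac\pi m .$$
For a fixed size $K$, take $W=[0,1]$ instead. The integrals of $g$, $g'$ and $g''$ are then $1$, $K$ and at most $K(K-1)$, so the stated condition on $m$ suffices.

Choose a smooth $h$ with $0\le h<1$, compactly supported in the interior of $W$, and close enough to $1$ in $L^1(W)$ that
$$I_1^2>C_mI_0I_2,\qquad I_0=\int_Wg,\quad I_1=\int_Wg'h^2,\quad I_2=\int_Wg''h^2.\tag{7}$$

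Let $s_a$ be the $1$-periodic extension of $m\mathbf 1_{[(a-1)/m,\,a/m)}-1$, and let $S_a$ be its periodic antiderivative of mean zero. For small $\delta>0$, put
$$\Delta_a(u)=\delta\,h(u)S_a(u/\delta).$$
Then $1+\Delta_a'>0$, $\int_W\Delta_a'=0$ and $\sum_a\Delta_a=0$. Write $\Delta_z=\sum_az_a\Delta_a$, and define $s_z$ and $S_z$ in the same way. Define
$$U_a(\sigma)=\int_W(1+\Delta_a')\,g(u+\Delta_\sigma)\,du,\qquad\Phi(\sigma)_a=\frac{\sigma_aU_a(\sigma)}{\langle\sigma,U(\sigma)\rangle}.\tag{8}$$
The map $u\mapsto u+\Delta_\sigma(u)$ is increasing and fixes the endpoints of $W$, so it takes values in $W$.

**Step 2: a fixed point.** For $z,y\in Z$, let
$$B_\sigma(z,y)=\langle z,\mathrm DU(\sigma)y\rangle=\int_W\Delta_z'\Delta_y\,g'(u+\Delta_\sigma)\,du .$$
As $\delta\to0$, periodic averaging gives $B_\sigma/\delta\to I_1J$ uniformly in $\sigma$, where $J(z,y)=\int_0^1s_zS_y$. Since $S_z$ has mean zero, it also gives
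$$\langle z,U(\sigma^u)\rangle=-\int_W\Delta_z\,g'=o(\delta).$$

To diagonalize $J$, take the complex vector $y$ for which $s_y=e^{2\pi\mathrm ika/m}$ on the $a$th subinterval, with $1\le k<m$. Summing a geometric series shows that the average of $S_y$ on each subinterval is $-\mathrm i\,j_ks_y$, where
$$j_k=\frac{\cot(\pi k/m)}{2m}.$$
The $j_k$ are distinct, and are nonzero because $m$ is odd. So $J$ is nondegenerate. On each subinterval, $S_y$ is affine with slope of modulus one. For $k=1$, this gives
$$\int_0^1|S_y|^2=j_1^2+\frac1{12m^2}=C_mj_1^2.\tag{9}$$

The map $\sigma\mapsto\delta^{-1}\langle\cdot,U(\sigma)\rangle\in Z^*$ thus converges in $C^1$ to the invertible affine map $\sigma\mapsto I_1J(\cdot,\sigma-\sigma^u)$. For small $\delta$ it has a nondegenerate zero $\sigma^\delta$, and $\sigma^\delta\to\sigma^u$. At this point all the $U_a$ have a common value $\bar U\to I_0$, so $\Phi(\sigma^\delta)=\sigma^\delta$.

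**Step 3: instability.** Write $\mathrm D\Phi(\sigma^\delta)=\mathrm{Id}+A$ on $Z$, and put $M(z,y)=\bar U\sum_az_ay_a/\sigma^\delta_a$. Differentiating Eq. (8) gives
$$M(z,Ay)=B_{\sigma^\delta}(z,y).$$
Moreover, $M(z,y)\to I_0\int_0^1s_zs_y$. Hence $A/\delta$ tends to an operator with the simple eigenvalues $-\mathrm i\,j_kI_1/I_0$. So $A$ has an eigenvalue $\mu$ with
$$|\mu|^2=\delta^2\big(j_1^2I_1^2/I_0^2+o(1)\big),$$
whose eigenvector $v$ tends to the vector $y$ in Eq. (9).

The real part of $\mu$ is of smaller order. We compute it from $\mu M(\bar v,v)=B_{\sigma^\delta}(\bar v,v)$. Integration by parts gives the exact identity
$$\operatorname{Re}B_{\sigma^\delta}(\bar v,v)=-\frac12\int_W|\Delta_v|^2\,g''(u+\Delta_{\sigma^\delta})\,(1+\Delta'_{\sigma^\delta})\,du .$$
Since $\sigma^\delta\to\sigma^u$, both $\Delta_{\sigma^\delta}$ and its derivative tend to zero uniformly. By Eq. (9), the right side is $-\frac12\delta^2(I_2C_mj_1^2+o(1))$. Also $M(\bar v,v)\to I_0$. Therefore
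$$|1+\mu|^2=1+\frac{\delta^2j_1^2}{I_0^2}\big(I_1^2-C_mI_0I_2+o(1)\big).$$
By Eq. (7), this exceeds $1$ for small $\delta$. Fix such a $\delta$, small enough that $A$ and $\mathrm{Id}+A$ are both invertible.

**Step 4: a finite environment.** Divide $W$ into $L$ equal cells, and let $R>0$. The episode proceeds as follows, with outcomes of probability zero omitted.

- With probability $u_0$, it ends immediately with reward $0$.
- With probability $1-u_1$, it ends immediately with reward $R(mL+1)$.
- Otherwise the agent chooses an action $a$. For $1\le i\le L$, the trajectory $(i,a)$ has total transition probability $f(i,a)=\int_{\text{cell }i}(1+\Delta_a')$ and reward $R(m(i-1)+a)$.

If $W=[0,1]$, this is a bandit. ECPO has the form of $\Phi$ in Eq. (8), with $U_a$ replaced by $\tilde U_a=\sum_if(i,a)G_{(i,a)}$.

Let $F_x$ be the probability of a reward below $r(x)$. All rewards are distinct. So, as $R\to\infty$, we have $\ell_x(\lambda,p)\to F_x+p_xe^{-\lambda}$ for each $\lambda>0$, in $C^1$ on a compact neighborhood of $\sigma^\delta$. The derivatives in $\sigma$ are bounded uniformly in $R$ and $\lambda$, because $ze^{-z}\le1$. Dominated convergence gives
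$$G_x\to\int_0^1g(F_x+bp_x)\,db\qquad\text{in }C^1.$$

For $x=(i,a)$ and $u$ in cell $i$, the quantities $F_x+bp_x$ and $u+\Delta_\sigma(u)$ are affine in $\sigma$ and differ by $O(1/L)$ on the whole simplex. Their derivatives along $Z$ therefore also differ by $O(1/L)$. Taking $L$ large and then $R$ large makes $\tilde U$ arbitrarily $C^1$-close to $U$ near $\sigma^\delta$.

The nondegenerate zero persists under this perturbation. So the ECPO map $\tilde\Phi$ has an isolated interior fixed point $\sigma^\circ$, where its derivative is invertible and has an eigenvalue of modulus greater than one.

**Step 5: almost every orbit.** An interior policy is an equilibrium exactly when all the $\tilde U_a$ are equal, that is, exactly when it is a fixed point. The equilibria form a convex set in which $\sigma^\circ$ is isolated, so it is the only one. By Proposition 1, any convergent interior orbit converges to $\sigma^\circ$.

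We use the center-stable manifold theorem [Shub, 1987, Theorem III.7] in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood lie in a $C^1$ submanifold of positive codimension. Every orbit converging to $\sigma^\circ$ eventually enters this null set. It remains to show that preimages of null sets under $\tilde\Phi$ are null.

The map $\tilde\Phi$ is real analytic on the open simplex. To see this, perturb $\sigma$ slightly into the complex domain, keeping its sum equal to one. For small $\lambda$, we have $\ell_x=1-b\lambda+O(\lambda^2)$ with $\operatorname{Re}b>0$, so $|\ell_x|<1$. For $\lambda$ bounded away from zero, the triangle inequality gives the same bound. Since $g$ is bounded and holomorphic in the unit disc, Eq. (2) is holomorphic in $\sigma$.

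The Jacobian determinant of $\tilde\Phi$ is nonzero at $\sigma^\circ$, so by analyticity it vanishes only on a null set. Elsewhere $\tilde\Phi$ is a local diffeomorphism. Hence preimages of null sets are null. □

### A.5 Proof of Proposition 2

Use the construction of Section A.4 with $m=3$, any nondegenerate $W\subset(0,1)$ and any admissible $h\not\equiv0$. Eq. (7) was used only to obtain $|1+\mu|>1$. Without it, we still obtain an interior fixed point $\sigma^\circ$ whose derivative $Q$ has non-real eigenvalues on the plane $Z$.

Give $Z$ the norm $\|z\|^2=\sum_az_a^2/\sigma^\circ_a$. For unit $z$, the vector $Qz$ is never parallel to $z$, so the angle between them is at least some $\vartheta>0$. Choose a finite set $\mathcal N$ of unit vectors that comes within angle $\vartheta/2$ of every direction. Then each $z\in\mathcal N$ has a $z'\in\mathcal N$ with $\|Qz-z'\|<\|Qz-z\|$.

Take the class $\{\sigma^\circ+\epsilon z:z\in\mathcal N\}$. From $\sigma$, the Project Step minimizes $D_{\rm KL}(\tilde\Phi(\sigma)\|\cdot)$, and
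$$D_{\rm KL}\big(\tilde\Phi(\sigma^\circ+\epsilon z)\,\big\|\,\sigma^\circ+\epsilon z'\big)=\tfrac12\epsilon^2\|Qz-z'\|^2+o(\epsilon^2).$$
For small $\epsilon$, the current policy is therefore never a minimizer. □

### A.6 Proof of Theorem 3

Let $V$ be the span of the feature coordinates and the context indicators. Since $q_t$ is positive, the maximum likelihood policy exists and satisfies
$$\langle p_{t+1},\psi\rangle=\langle q_t,\psi\rangle\qquad\text{for all }\psi\in V.\tag{10}$$
Let $p^*$ be the law of $\pi^*$. The objective equals a constant minus $\tau'D_{\rm KL}(p\|p^*)$.

**(Monotonic Improvement)** Taking $\psi=\log(p_{t+1}/p^*)\in V$ gives
$$D_{\rm KL}(p_t\|p^*)-D_{\rm KL}(p_{t+1}\|p^*)=D_{\rm KL}(p_t\|q_t)+D_{\rm KL}(q_t\|p_{t+1})+\Big\langle p_t-q_t,\log\frac{q_t}{p^*}\Big\rangle.$$
Put $a=p^*/p_t$ and $G=G(p_t)$. The last term equals
$$\sum_cd_c\operatorname{Cov}_{p_t(\cdot|c)}\big(G,\log(a/G)\big).$$
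Within a context, $w\propto a^\beta$. By Eq. (4), $G_x$ is strictly increasing in $w_x$, while $G_x/w_x$ is nonincreasing. Since $0<\beta\le1$, both $G$ and $a/G$ are nondecreasing functions of $a$. The covariances are therefore nonnegative.

**(Global Convergence)** The two divergences on the right are summable in $t$. By Pinsker's inequality, $q_t-p_t\to0$ and $p_{t+1}-p_t\to0$. Any limit point has $G=1$ on its support, so $w$ is constant on its support within each context. In each context, it is therefore $p^*$ conditioned on a subset. There are finitely many such laws and the steps tend to zero, so $p_t$ converges to one of them, say $\hat p$.

Suppose that the support $S$ of $\hat p$ is not all of $X$. The vectors $\log(p^*/p_t)\in V$ are bounded on $S$ and tend to $+\infty$ off $S$. Normalize them and pass to a subsequence to obtain a nonzero $\psi\in V$ with $\psi\ge0$ and $\psi=0$ on $S$.

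For $x\notin S$, we have $G_x(p_t)\to g(1)>1$. By Eq. (10), the positive sequence $\langle p_t,\psi\rangle$ is eventually increasing. This contradicts $\langle p_t,\psi\rangle\to\langle\hat p,\psi\rangle=0$. Hence $S=X$ and $\hat p=p^*$. □
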